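# Which Subfunctions of a Function Must Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of total recursive functions is *sublearnable*, in the sense of Jain, Kinber and Wiehagen, if one machine learns an extension of every subfunction of every member of the class. Almost all of these subfunctions have nonrecursive domains. We ask which domains actually matter.

We determine all inclusions between the eight basic types of sublearning when the domains are restricted to arbitrary families closed downward under Turing reducibility. The types fall into three groups, governed respectively by recursive trees, $\Sigma^0_2$ trees and $\Sigma^0_2$ sets of strings.

For every type, a family of domains can replace all domains iff it contains a path through every ill-founded recursive tree. Thus some class of $\{0,1\}$-valued functions is sublearnable in the strongest sense on all hyperarithmetical domains, but is not sublearnable even in the weakest sense. Moreover, deciding sublearnability is $\Pi^1_1$-complete.

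## 1 Introduction

A learner in Gold's model [13] eventually sees every value of a total recursive function $f$. Jain, Kinber and Wiehagen [16] studied learners that see $f$ only on some set $D$ of arguments and must find a program that agrees with $f$ on $D$. A class is *sublearnable* if one machine does this for every $f$ in the class and every $D$. There are eight basic types of sublearning. One may include or exclude finite $D$, demand total programs or allow partial ones, and require syntactic (**Ex**) or semantic (**Bc**) convergence.

The function and the learner are both recursive, but $D$ ranges over all subsets of the natural numbers. The same quantifier remains in the general characterizations of sublearning [16, Theorems 39, 48 and 50]. Is it needed? Suppose a machine succeeds whenever $D$ is recursive, or recursively enumerable, or arithmetical. Is there then a machine, possibly a different one, that succeeds for every $D$?

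There are reasons to expect so. A recursively enumerable class is sublearnable by enumeration, whatever the domains are. Furthermore, a machine that **Ex**-learns from all recursive texts can be replaced by one that learns from all texts, as the Blums showed [3].

Nevertheless the answer is negative, even for machines that succeed on all hyperarithmetical domains. We obtain this from a complete classification. For a type $\mathbf I$ and a family $\mathcal D$ closed downward under Turing reducibility, let $\mathbf I[\mathcal D]$ be the version of $\mathbf I$ in which only domains from $\mathcal D$ occur. Theorem 7 decides every inclusion $\mathbf I[\mathcal D]\subseteq\mathbf J[\mathcal E]$. For $\mathbf I=\mathbf J$, the inclusion holds iff each "test class" that has a member in $\mathcal E$ also has one in $\mathcal D$. The test classes depend on the type, as shown below; $K$ is the halting problem.

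| Types | Test classes | Oracles whose domains add nothing to the recursive ones |
|---|---|---|
| the four **Ex**-types, **AllTotSubBc** | paths of a recursive tree | exactly those low for isomorphism |
| **InfTotSubBc** | paths of a $\Sigma^0_2$ tree | all 3-generic sets, but no nonrecursive set below $K'$ |
| **AllPartSubBc**, **InfPartSubBc** | classes that are $\Pi^0_2$ in $K$ | only the recursive sets |

At the other end of the scale the eight types agree. The domains recursive in $A$ can replace all domains iff $A$ is high for isomorphism. Lowness and highness for isomorphism come from computable structure theory. Their descriptions by recursive trees, which we use, are due to Franklin and Turetsky [9] and to Calvert, Franklin and Turetsky [4].

The closest earlier question concerns recursive versus arbitrary *texts*. Case [6] extended the Blums' result to vacillatory language learning, and Freivalds [10] showed that it fails for behaviourally correct language learning. There the set of data is fixed and only its presentation varies. Here all presentations are allowed and the set of data varies. Sublearning was carried over to languages in [15], but we know of no earlier study of the complexity of the domains.

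Trees and well-foundedness also occur in some neighbouring work. Lu [18] characterizes non-effective prediction of a fixed target on arbitrary input sequences by a well-foundedness condition, and notes that total computable predictors reach only subclasses of recursively enumerable classes. Kalociński and Steifer [17] defeat computable online learners by a recursive tree with a nonrecursive path; that path serves as the target, whereas our targets are all recursive. Greenberg, Harrison-Trainor, Patey and Turetsky [14] prove $\Pi^1_1$-completeness for the sets that are computable from all their infinite subsets. For the standard Gold-style criteria, in contrast, learnability is an arithmetical property; see [2].

Section 2 fixes notation, and Section 3 defines sublearning over a family of domains. Section 4 proves the classification. Section 5 characterizes the families that suffice and studies the oracles that add nothing. Section 6 treats the complexity of sublearnability.

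## 2 Notation and Preliminaries

We follow [16], and refer to [19,20] for recursion theory. $N$ is the set of natural numbers and $\mathcal R$ the class of total recursive functions. We fix an acceptable programming system $\varphi$, with $W_i=\mathrm{domain}(\varphi_i)$. The part of $\varphi_i$ computed within $t$ steps is $\varphi_{i,t}$. The pairing function is $\langle\cdot,\cdot\rangle$, with first projection $\pi_1$. The restriction of $f$ to $D$ is $f|D$, and $\chi_S$ is the characteristic function of $S$. We write $\eta\sim\eta'$ if the partial functions $\eta,\eta'$ agree wherever both are defined. For an r.e. set $S$ of programs, $Union(S)$ is a program that runs the members of $S$ in parallel and returns the first value found.

A *string* is a finite sequence of natural numbers. Strings are identified with numbers by a recursive bijection, so functions may take strings as arguments. The letters $\mu,\nu,\rho$ range over strings, $\Lambda$ is the empty string, and juxtaposition denotes concatenation. The prefix relation is $\sqsubseteq$, and $\sqsubset$ is its strict version. The prefix of length $n$ of a string or total function $G$ is $G{\restriction}n$. A *tree* is a set of strings closed under prefixes. For any set $V$ of strings, let

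$$[V]=\{G\in N^N\mid \text{infinitely many prefixes of } G \text{ belong to } V\}.$$

For a tree, this is its set of paths. Sets are identified with their characteristic functions when convenient.

We need the following routine normal forms.

**Proposition 1**

*(a) Every class $Q\subseteq N^N$ that is $\Pi^0_2$ in $K$ equals $[V]$ for some $K$-recursive set $V$.*

*(b) For every $\Pi^0_2$ class $Q$ there is a recursive tree $T$ such that each member of $Q$ computes a path of $T$, and each path of $T$ computes a member of $Q$.*

*(c) For every $\Sigma^0_2$ set $V$ of strings there is an r.e. set $O$ such that $G\notin[V]$ iff almost all prefixes of $G$ lie in $O$. If $V$ is a tree, then in addition every $G\notin[V]$ has a prefix all of whose extensions lie in $O$.*

Proof. (a) Write $Q=\{G\mid(\forall i)(\exists m)\,\theta(i,G{\restriction}m)\}$ with $\theta$ recursive in $K$. Let $\ell(\nu)$ be the largest $n\le|\nu|$ such that $(\forall i<n)(\exists m\le|\nu|)\,\theta(i,\nu{\restriction}m)$. Then $G\in Q$ iff $\ell$ is unbounded along $G$. Take $V=\{\nu a\mid \ell(\nu a)>\ell(\nu)\}$.

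(b) Now the set $V$ from (a) is recursive. Let $T$ consist of all finite sequences $\nu_0\sqsubset\nu_1\sqsubset\dots\sqsubset\nu_{n-1}$ of members of $V$.

(c) Choose uniformly recursive sets $V_t$ such that $\nu\in V$ iff $\nu\in V_t$ for almost all $t$. For $\nu\in V$, let $t(\nu)$ be the least $t\ge|\nu|$ such that $\nu\in V_u$ for all $u\ge t$. Put

$$\rho\notin O\iff(\exists\nu\sqsubseteq\rho)[\nu\in V\text{ and }t(\nu)=|\rho|].$$

The condition in brackets says that $\nu\in V_u$ for all $u\ge|\rho|$, and that $\nu=\rho$ or $\nu\notin V_{|\rho|-1}$. It is $\Pi^0_1$, so $O$ is r.e.

The map $\nu\mapsto G{\restriction}t(\nu)$ takes the prefixes of $G$ in $V$ onto the prefixes of $G$ outside $O$, and it is finite-to-one. This gives the first assertion. If $V$ is a tree and $G{\restriction}n\notin V$, then all extensions of $G{\restriction}n$ have the same finitely many prefixes in $V$. So all sufficiently long extensions of $G{\restriction}n$ lie in $O$. ∎

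### 2.1 Function Identification

A *text* for a partial function $\eta$ is an infinite sequence that lists exactly the graph of $\eta$, with repetitions and pause symbols $\#$ allowed. A *segment* is a finite initial part of a text. The letters $\sigma,\tau$ range over segments, and $\mathrm{content}(\sigma)$ is the set of pairs in $\sigma$. We say that $\tau$ *lies in* $\eta$ if $\mathrm{content}(\tau)\subseteq\eta$. An *$\eta$-extension* of $\tau$ is a segment $\tau'\supseteq\tau$ that lies in $\eta$. "Least segment" refers to a fixed recursive ordering of type $\omega$.

A *machine* $\mathbf M$ computes a map from segments to programs. By the usual delaying of outputs, we may take all machines to be total.

A segment $\tau$ lying in $\eta$ is *stabilizing* for $\mathbf M$ on $\eta$ if $\mathbf M(\tau')=\mathbf M(\tau)$ for all its $\eta$-extensions $\tau'$. It is *safe* for $\mathbf M$ on $\eta$ if $\varphi_{\mathbf M(\tau')}\sim\eta$ for all its $\eta$-extensions $\tau'$. The locking sequence theorems give the following.

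**Theorem 2** ([3]; see [16, Theorems 7 and 10]) *If $\mathbf M$ converges to a program extending $\eta$ on every text for $\eta$, then it has a stabilizing segment on $\eta$. If almost all its outputs extend $\eta$ on every text for $\eta$, then it has a safe segment on $\eta$.*

## 3 Definitions for Sublearning over a Family of Domains

**Definition 3** A *domain family* is a nonempty family of subsets of $N$ that is closed downward under $\le_T$. A total function belongs to a domain family if its graph does.

The letters $\mathcal D,\mathcal E$ range over domain families. Examples are the families $\mathrm{REC}$, $\mathrm{REC}^A$, $\mathrm{HYP}$ and $\mathrm{ALL}$ of the recursive, the $A$-recursive, the hyperarithmetical and all sets. Every domain family includes $\mathrm{REC}$.

**Definition 4** A *type* is an expression $\mathbf I=XY\mathbf{Sub}Z$ with $X\in\{\mathbf{All},\mathbf{Inf}\}$, $Y\in\{\mathbf{Tot},\mathbf{Part}\}$ and $Z\in\{\mathbf{Ex},\mathbf{Bc}\}$.

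(a) A set $D$ is *admissible* if $X=\mathbf{All}$ or $D$ is infinite.

(b) A program $p$ is *good* for $\eta$ if $\varphi_p\supseteq\eta$ and, in case $Y=\mathbf{Tot}$, $\varphi_p$ is total.

(c) $\mathbf M$ *learns* $\eta$ if, on every text for $\eta$, it converges to a good program ($Z=\mathbf{Ex}$), or almost all its outputs are good ($Z=\mathbf{Bc}$).

(d) $\mathbf I[\mathcal D]$ consists of all $\mathcal C\subseteq\mathcal R$ for which some machine learns $f|D$ for every $f\in\mathcal C$ and every admissible $D\in\mathcal D$.

The machine has no oracle, and the texts are unrestricted. The types of [16] are $\mathbf I=\mathbf I[\mathrm{ALL}]$. It is shown there that the inclusions among them are exactly those generated by

$$\begin{gathered}
\mathbf{AllTotSubBc}=\mathbf{AllTotSubEx}\subseteq\mathbf{AllPartSubEx}\subseteq\mathbf{InfPartSubEx}\subseteq\mathbf{InfPartSubBc},\\
\mathbf{AllTotSubEx}\subseteq\mathbf{InfTotSubEx}\subseteq\mathbf{InfTotSubBc}\subseteq\mathbf{InfPartSubBc}=\mathbf{AllPartSubBc},\\
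\mathbf{InfTotSubEx}\subseteq\mathbf{InfPartSubEx}.
\end{gathered}$$

The proofs yield slightly more.

**Proposition 5** (Based on [16])

*(a) If $\mathbf I\subseteq\mathbf J$, then $\mathbf I[\mathcal D]\subseteq\mathbf J[\mathcal D]$ for every $\mathcal D$.*

*(b) If $\mathbf I\not\subseteq\mathbf J$, then $\mathbf I\not\subseteq\mathbf J[\mathrm{REC}]$.*

Proof. (a) Only the two equalities are not immediate from the definitions. They are Theorems 33 and 34 of [16]. To learn a subfunction $\eta$, the machine of Theorem 33 needs the given machine to succeed only on $\eta$, and only if $\eta$ is infinite. The machine of Theorem 34 needs success only on $\eta$ and its finite subfunctions. So both proofs apply over $\mathcal D$.

(b) In view of (a), all cases reduce to the separations

- $\mathbf{AllPartSubEx}\not\subseteq\mathbf{InfTotSubBc}$,
- $\mathbf{InfTotSubEx}\not\subseteq\mathbf{AllPartSubEx}$,
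- $\mathbf{InfTotSubBc}\not\subseteq\mathbf{InfPartSubEx}$.

Their proofs [16, Theorems 23, 25 and 35] defeat each machine on a finite or cofinite domain. ∎

We now introduce the relations that will compare domain families.

**Definition 6** (a) A *1-test* is a recursive tree, a *2-test* is a $\Sigma^0_2$ tree, and a *3-test* is an arbitrary $\Sigma^0_2$ set of strings.

(b) $\mathcal E\preceq_k\mathcal D$ means that, for every $k$-test $V$, if $[V]$ has a member in $\mathcal E$ then it has a member in $\mathcal D$.

(c) The four **Ex**-types and **AllTotSubBc** have *level* 1. **InfTotSubBc** has level 2. **AllPartSubBc** and **InfPartSubBc** have level 3.

Clearly $\preceq_3$ implies $\preceq_2$, which implies $\preceq_1$. By Proposition 1, if $\mathcal E\preceq_1\mathcal D$ then every $\Pi^0_2$ class meeting $\mathcal E$ meets $\mathcal D$. If $\mathcal E\preceq_3\mathcal D$, the same holds for classes that are $\Pi^0_2$ in $K$.

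## 4 Comparison of Sublearning over Different Domains

This section proves the main result.

**Theorem 7** *Let $\mathbf I,\mathbf J$ be types, let $k$ be the level of $\mathbf I$, and let $\mathcal D,\mathcal E$ be domain families. Then*

$$\mathbf I[\mathcal D]\subseteq\mathbf J[\mathcal E]\quad\text{iff}\quad\mathbf I\subseteq\mathbf J\ \text{ and }\ \mathcal E\preceq_k\mathcal D.$$

We first prove the inclusions, and then the separations.

### 4.1 Passing from One Family to Another

A machine that works over $\mathcal D$ will be replaced by one whose failures on any domain are witnessed by a test. For **Ex**-learning, the replacement is Fulk's search for the least stabilizing segment [12].

**Theorem 8** *If $\mathbf I$ is an **Ex**-type and $\mathcal E\preceq_1\mathcal D$, then $\mathbf I[\mathcal D]\subseteq\mathbf I[\mathcal E]$.*

Proof. Let $\mathbf M$ witness $\mathcal C\in\mathbf I[\mathcal D]$. On input $\sigma$, with $\alpha=\mathrm{content}(\sigma)$, the machine $\mathbf M'$ finds the least $\tau$ lying in $\alpha$ such that $\mathbf M(\tau')=\mathbf M(\tau)$ for all $\alpha$-extensions $\tau'$ of $\tau$ of length at most $|\sigma|$. It outputs $\mathbf M(\tau)$. The search ends because $\sigma$ itself qualifies.

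If $\mathbf M$ has a stabilizing segment on $\eta$, then on every text for $\eta$ the chosen $\tau$ converges to the least such segment. It therefore suffices to prove the following for $f\in\mathcal C$ and admissible $D\in\mathcal E$.

(i) $\mathbf M$ has a stabilizing segment on $f|D$.

(ii) For every such segment $\tau$, the program $\mathbf M(\tau)$ is good for $f|D$.

Both statements hold for admissible sets in $\mathcal D$. As $\mathcal D$ contains the finite sets, we may assume that $D$ is infinite. Since $f$ is recursive, "$\tau$ is stabilizing on $f|E$" is a $\Pi^0_1$ property of $\tau$ and $E$.

The infinite sets $E$ for which (i) fails thus form a $\Pi^0_2$ class. It does not meet $\mathcal D$, so it does not meet $\mathcal E$. This proves (i).

For (ii), fix $\tau$ and any $x\in D$. The infinite sets $E$ such that $x\in E$ and $\tau$ is stabilizing on $f|E$ form a $\Pi^0_2$ class. It contains $D$, and hence some $E\in\mathcal D$. Then $\mathbf M(\tau)$ is good for $f|E$. So $\varphi_{\mathbf M(\tau)}(x)=f(x)$, and $\varphi_{\mathbf M(\tau)}$ is total if this is required. ∎

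For **Bc**-learning, we combine a search for a safe segment with the amalgamation of programs [7,11].

**Theorem 9**

*(a) If $\mathcal E\preceq_2\mathcal D$, then $\mathbf{InfTotSubBc}[\mathcal D]\subseteq\mathbf{InfTotSubBc}[\mathcal E]$.*

*(b) If $\mathcal E\preceq_3\mathcal D$, then $\mathbf{InfPartSubBc}[\mathcal D]\subseteq\mathbf{InfPartSubBc}[\mathcal E]$.*

Proof. Let $\mathbf M$ learn $\mathcal C$ over $\mathcal D$. On input $\sigma$, with $\alpha=\mathrm{content}(\sigma)$, the machine $\mathbf M'$ finds the least $\tau$ lying in $\alpha$ such that $\varphi_{\mathbf M(\tau'),|\sigma|}\sim\alpha$ for all $\alpha$-extensions $\tau'$ of $\tau$ of length at most $|\sigma|$. The segment $\sigma\#$ qualifies vacuously. The output is

$$Union(\{\mathbf M(\tau')\mid\tau'\text{ is an }\alpha\text{-extension of }\tau\}).$$

We shall prove the following for $f\in\mathcal C$, infinite $D\in\mathcal E$ and $\eta=f|D$.

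(i) $\mathbf M$ has a safe segment on $\eta$.

(ii) Every safe segment $\tau$ has an $\eta$-extension $\tau'$ such that $\mathbf M(\tau')$ is good for $\eta$.

These statements suffice. By (i), on any text for $\eta$ the chosen $\tau$ converges to the least safe segment. From then on, all the amalgamated programs are consistent with $\eta$. By (ii), one of them is eventually good, and then their union is good.

Safety on $f|E$ is $\Pi^0_1$ in $\tau$ and $E$. So (i) follows from $\mathcal E\preceq_1\mathcal D$ and Theorem 2, exactly as in Theorem 8. For (ii), fix a safe $\tau$ and suppose that no such extension exists.

In case (a), a total function consistent with $\eta$ extends $\eta$. Hence $\varphi_{\mathbf M(\tau')}$ is non-total for every $\eta$-extension $\tau'$ of $\tau$. Let $V$ consist of the strictly increasing strings $\nu$ such that $\varphi_{\mathbf M(\tau')}$ is non-total whenever

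$$\tau'\supseteq\tau,\qquad|\tau'|\le|\nu|,\qquad\mathrm{content}(\tau')\subseteq\mathrm{content}(\tau)\cup f|\mathrm{range}(\nu).$$

There are finitely many such $\tau'$ for each $\nu$, so $V$ is a $\Sigma^0_2$ tree. The increasing enumeration of $D$ is a path of $V$. Thus $V$ has a path $G\in\mathcal D$. Let $E$ consist of the range of $G$ and the arguments occurring in $\tau$. Then $E$ is an infinite member of $\mathcal D$. On a text for $f|E$ beginning with $\tau$, almost all outputs of $\mathbf M$ are non-total, a contradiction.

In case (b), consider the infinite sets $E$ such that $\tau$ lies in $f|E$ and, for every $f|E$-extension $\tau'$ of $\tau$, there is an $x\in E$ at which $\varphi_{\mathbf M(\tau')}$ diverges or differs from $f$. This class is $\Pi^0_2$ in $K$ and contains $D$. So it contains some $E\in\mathcal D$. Then $\mathbf M$ fails on every text for $f|E$ beginning with $\tau$, again a contradiction. ∎

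### 4.2 Separation by Recursive Trees

We use a variant of Bārzdiņš' self-describing functions [1]. A program for a tree is written at each of its forks. Two incomparable nodes locate a fork, but a single chain of nodes does not reveal where the forks are.

**Definition 10** A recursive tree $S$ is *signed* if, whenever $\rho a,\rho b\in S$ for numbers $a\ne b$, we have $a>0$ and $\pi_1(a-1)$ is a program for $\chi_S$. Let

$$\mathcal A(\mathcal D)=\{\chi_S\mid S\text{ is signed and has no path in }\mathcal D\}.$$

**Proposition 11** $\mathcal A(\mathcal D)\in\mathbf{AllTotSubEx}[\mathcal D]$.

Proof. The learner collects the strings that have appeared with value 1. While they form a chain, it outputs a canonical program for the characteristic function of this finite set. When two incomparable strings first appear, it takes the entry $a$ of one of them at the first position where they differ. From then on it outputs $\pi_1(a-1)$, or $0$ if $a=0$.

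Let $\chi_S\in\mathcal A(\mathcal D)$ and $D\in\mathcal D$. If $S\cap D$ is not a chain, the learner converges to a program for $\chi_S$. If $S\cap D$ is a chain, then it is finite, since otherwise its union would be a path of $S$ recursive in $D$. The learner then converges to a program for $\chi_{S\cap D}$, which is a total extension of $\chi_S|D$. ∎

The learner just described does not depend on the tree. We can therefore choose the tree after seeing an opposing machine, and place that machine's errors between the forks.

**Proposition 12** *For every machine $\mathbf M$ and every nonempty recursive tree $T$, there is a signed tree $S$ such that:*

*(a) the paths of $S$ and the paths of $T$ have the same Turing degrees;*

*(b) for each $G\in[S]$ there is an infinite $D\le_T G$ such that $\mathbf M$ does not learn $\chi_S|D$ in the sense of **InfPartSubBc**.*

Proof. Let $z(0)=1$, and $z(c)=0$ for $c>0$. For a string $\rho$, let $\sigma_\rho$ be the segment that lists, for $n=0,\dots,|\rho|-1$ in turn, the two pairs

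$$(\rho{\restriction}n,\ 1)\qquad\text{and}\qquad((\rho{\restriction}n)0,\ z(\rho(n))).$$

Put $\psi(\rho)=\varphi_{\mathbf M(\sigma_\rho)}(\rho0)$. Call the string $\rho c$ an *error* if $\psi(\rho)$ diverges or differs from $z(c)$.

There are a string $\rho_0$ and a total recursive map $r$ such that $\rho\sqsubset r(\rho)$ for all $\rho$, and $r(\rho)$ is an error for all $\rho\sqsupseteq\rho_0$. This follows by the case distinction familiar from the proof of $\mathcal R\notin\mathbf{Bc}$; see [7].

- If $\psi$ diverges on all extensions of some string, take that string as $\rho_0$ and let $r(\rho)=\rho1$.
- Otherwise take $\rho_0=\Lambda$. Given $\rho$, search for $\rho'\sqsupseteq\rho$ with $\psi(\rho')$ defined. Let $r(\rho)=\rho'c$, where $c\in\{0,1\}$ is least with $z(c)\ne\psi(\rho')$.

For each number $e$, define

$$h_e(\Lambda)=\rho_0,\qquad h_e(\nu n)=r\big(h_e(\nu)\,(1+\langle e,n\rangle)\big).$$

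Let $S_e$ be the set of prefixes of the strings $h_e(\nu)$ with $\nu\in T$.

The tree $S_e$ is recursive uniformly in $e$. To test $\rho$, start with $\nu=\Lambda$. Accept if $\rho\sqsubseteq h_e(\nu)$. If instead $\rho$ extends $h_e(\nu)(1+\langle e,n\rangle)$ for some $n$ with $\nu n\in T$, replace $\nu$ by $\nu n$ and repeat. Otherwise reject.

By Kleene's recursion theorem, choose $e$ with $\varphi_e=\chi_{S_e}$, and put $S=S_e$. A node with two immediate successors in $S$ must be some $h_e(\nu)$, and all its immediate successors end in entries $1+\langle e,n\rangle$. Thus $S$ is signed.

The paths of $S$ are exactly the functions $G=\bigcup_n h_e(P{\restriction}n)$ with $P\in[T]$. The decoding above shows that $G\equiv_T P$. This proves (a).

For such a $G$, let $D=\{\rho,\rho0\mid\rho\sqsubset G\}$. If $\rho c\sqsubset G$ with $c\neq0$, then $\rho0\notin S$, because $S$ is signed. Hence $\bigcup_{\rho\sqsubset G}\sigma_\rho$ is a text for $\chi_S|D$. Every string $h_e(P{\restriction}n)$ with $n>0$ is an error $\rho c$. For each of these infinitely many $\rho$, the program $\mathbf M(\sigma_\rho)$ fails to compute $\chi_S$ at $\rho0\in D$. This proves (b). ∎

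**Corollary 13** *If $\mathcal E\not\preceq_1\mathcal D$, then $\mathcal A(\mathcal D)\in\mathbf{AllTotSubEx}[\mathcal D]-\mathbf{InfPartSubBc}[\mathcal E]$.*

Proof. Use Proposition 11, and apply Proposition 12 to a recursive tree with a path in $\mathcal E$ and none in $\mathcal D$. ∎

### 4.3 Separation for Behaviourally Correct Sublearning

A **Bc**-learner can pass on programs supplied by the data without knowing whether they halt. We now supply programs whose halting is controlled by a $\Sigma^0_2$ set.

**Theorem 14**

*(a) If $\mathcal E\not\preceq_2\mathcal D$, then $\mathbf{InfTotSubBc}[\mathcal D]-\mathbf{InfPartSubBc}[\mathcal E]\ne\emptyset$.*

*(b) If $\mathcal E\not\preceq_3\mathcal D$, then $\mathbf{InfPartSubBc}[\mathcal D]-\mathbf{InfPartSubBc}[\mathcal E]\ne\emptyset$.*

Proof. We treat both parts together. Take a test $V$ witnessing the hypothesis, and let $O$ be given by Proposition 1(c). Let $O_t$ be the finite part of $O$ enumerated within $t$ steps. Then:

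(O1) Almost all prefixes of any $H\in\mathcal D$ lie in $O$. In part (a), moreover, all extensions of some prefix of $H$ lie in $O$.

(O2) Some $H_0\in\mathcal E$ has infinitely many prefixes outside $O$.

Write the values of a function as $f(\rho)=\langle c_f(\rho),e_f(\rho),p_f(\rho)\rangle$, and call $\rho$ *live* if $c_f(\rho)=1$. Let $\mathcal B$ consist of all $f\in\mathcal R$ with the following properties.

(B1) If $\rho$ is not live, or is incomparable with some live string, then $e_f(\rho)$ is a program for $f$.

(B2) Let $G\in\mathcal D$ have only live prefixes. Then, for almost all $\rho\sqsubset G$, the function $\varphi_{p_f(\rho)}$ agrees with $f$ on all $\nu$ with $\rho\sqsubset\nu\sqsubset G$. In part (a), it is also defined on all proper extensions of $\rho$.

For a possibly partial function $g$, let $\hat g(\rho)$ be the string $(g(\rho{\restriction}n))_{n\le|\rho|}$, provided all these values exist. The separating class is $\mathcal C=\{\hat f\mid f\in\mathcal B\}$.

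**Claim 15** *$\mathcal C\in\mathbf{InfPartSubBc}[\mathcal D]$. In part (a), $\mathcal C\in\mathbf{InfTotSubBc}[\mathcal D]$.*

Proof. A nonempty finite set of data about $\hat f$ determines $f$ on a finite tree $U$. Suppose $U$ contains a string that is not live, or two incomparable live strings. Then (B1) supplies a program for $f$, and the learner outputs a program for $\hat f$.

Otherwise $U$ consists of the prefixes of one string $\rho$, all of them live. The learner then outputs a program for $\hat g$, where

$$g(\nu)=\begin{cases}f(\nu),&\text{if }\nu\sqsubseteq\rho;\\ \varphi_{p_f(\rho)}(\nu),&\text{if }\rho\sqsubset\nu;\\ 0,&\text{otherwise.}\end{cases}$$

Let $D\in\mathcal D$ be infinite. If the first case ever occurs on a text for $\hat f|D$, then it persists and the learner succeeds. If it never occurs, then $D$ is a chain whose union $G\le_T D$ has only live prefixes. The length of $\rho$ tends to infinity. By (B2), $g$ eventually agrees with $f$ on every prefix of $G$, so $\hat g\supseteq\hat f|D$. In part (a), $g$ and $\hat g$ are eventually total as well. □

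**Claim 16** $\mathcal C\notin\mathbf{InfPartSubBc}[\mathcal E]$.

Proof. Fix a machine $\mathbf M$. Let $\sigma(g,\nu)$ be the segment listing the pairs $(\mu,\hat g(\mu))$ for $\mu\sqsubset\nu$, in order of length.

By the operator recursion theorem [5], there are programs $e$ and $e_s,p_s$ ($s\in N$) that behave as follows. Start with $\rho_0=\Lambda$. Before stage $s$, the function $\varphi_e$ has been specified exactly on the strings that do not extend $\rho_s$. The proper prefixes of $\rho_s$ are live, and the strings incomparable with $\rho_s$ have the value $\langle0,e,0\rangle$.

Stage $s$

1. Put $v_s=\langle1,e_s,p_s\rangle$. Let $\varphi_{e_s}$ be the total function
$$g_s(\nu)=\begin{cases}\varphi_e(\nu),&\text{if }\nu\sqsubset\rho_s;\\ v_s,&\text{if }\rho_s\sqsubseteq\nu;\\ \langle0,e_s,0\rangle,&\text{otherwise.}\end{cases}$$
2. For $t=0,1,\dots$, do the following.
   - 2.1 Let $\varphi_{p_s}$ have the value $v_s$ on the set $\rho_sO_t=\{\rho_s\mu\mid\mu\in O_t\}$.
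   - 2.2 Look for a string $\mu\notin O_t$ with code at most $t$ such that $\varphi_{\mathbf M(\sigma(g_s,\rho_s\mu)),t}(\rho_s\mu)$ is defined. If there is one, take the least, call the computed value $y$, put $\nu_s=\rho_s\mu$ and $t_s=t$, and go to step 3.
3. Let $\varphi_e(\nu)=v_s$ for $\rho_s\sqsubseteq\nu\sqsubset\nu_s$. Let $\varphi_e(\nu_s)=\langle1,a,p_s\rangle$, with $a\in\{0,1\}$ chosen so that $\widehat{\varphi_e}(\nu_s)\ne y$.
4. Choose $m$ such that no member of $\rho_sO_{t_s}$ extends $\nu_sm$, and put $\rho_{s+1}=\nu_sm$. Let $\varphi_e$ have the value $\langle0,e,0\rangle$ on all strings incomparable with $\rho_{s+1}$.
5. Let $\varphi_{p_s}$ simulate $\varphi_e$ on all arguments outside $\rho_sO_{t_s}$. Go to stage $s+1$.

End stage $s$

*Case 1: every stage ends.* Then $f=\varphi_e$ is total. Its live strings are the prefixes of the recursive function $Z=\bigcup_s\rho_s$. All other strings carry the program $e$, so (B1) holds.

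Each $\varphi_{p_s}$ is total and agrees with $f$ outside $\rho_sO_{t_s}$. A prefix of $Z$ in $\rho_sO_{t_s}$ extends $\rho_s$, differs from $\nu_s$, and does not extend $\rho_{s+1}$. It is therefore a proper prefix of $\nu_s$, and both functions have the value $v_s$ there. Thus every $\varphi_{p_s}$ agrees with $f$ on all prefixes of $Z$. Each such prefix has some $p_s$ as its third component, so (B2) holds and $f\in\mathcal B$.

Let $D$ be the set of prefixes of $Z$. It is recursive, and hence in $\mathcal E$. The segments $\sigma(f,\nu_s)=\sigma(g_s,\nu_s)$ are initial parts of one text for $\hat f|D$. By step 3, the output of $\mathbf M$ on the $s$-th of them is wrong at $\nu_s\in D$. So $\mathbf M$ fails on $\hat f|D$.

*Case 2: stage $s$ begins but does not end.* Put $f=g_s$. Its live strings are those comparable with $\rho_s$. The proper prefixes of $\rho_s$ are live and comparable with every live string. All other strings carry the program $e_s$ for $f$. So (B1) holds.

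A function $G\in\mathcal D$ with only live prefixes has the form $\rho_sH$ with $H\in\mathcal D$. Since step 2 runs forever, $\varphi_{p_s}$ has the correct value $v_s$ on all of $\rho_sO$. Now (B2) follows from (O1), and $f\in\mathcal B$.

Let $D\in\mathcal E$ be the set of prefixes of $\rho_sH_0$. By (O2), infinitely many prefixes $\mu$ of $H_0$ lie outside $O$. For each of them, the program $\mathbf M(\sigma(f,\rho_s\mu))$ diverges at $\rho_s\mu\in D$, since otherwise step 2.2 would succeed. So $\mathbf M$ fails on $\hat f|D$. □

The two claims prove the theorem. ∎

Proof of Theorem 7. Suppose $\mathbf I\subseteq\mathbf J$ and $\mathcal E\preceq_k\mathcal D$. Theorems 8 and 9, together with Proposition 5(a), give $\mathbf I[\mathcal D]\subseteq\mathbf I[\mathcal E]\subseteq\mathbf J[\mathcal E]$.

Conversely, suppose $\mathbf I[\mathcal D]\subseteq\mathbf J[\mathcal E]$. Then

$$\mathbf I\subseteq\mathbf I[\mathcal D]\subseteq\mathbf J[\mathcal E]\subseteq\mathbf J[\mathrm{REC}],$$

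so $\mathbf I\subseteq\mathbf J$ by Proposition 5(b). By Proposition 5(a),

$$\mathbf{AllTotSubEx}[\mathcal D]\subseteq\mathbf I[\mathcal D]\subseteq\mathbf{InfPartSubBc}[\mathcal E].$$

Hence $\mathcal E\preceq_k\mathcal D$, by Corollary 13 if $k=1$ and by Theorem 14 otherwise. ∎

## 5 Characterizations of the Domains That Matter

The three relations $\preceq_k$ agree when the halting problem is available.

**Proposition 17** *Suppose $D\oplus K\in\mathcal E$ for all $D\in\mathcal E$. Then $\mathcal E\preceq_1\mathcal D$ implies $\mathcal E\preceq_3\mathcal D$.*

Proof. Let $V=W_i^K$ be a 3-test such that $[V]$ meets $\mathcal E$. The condition $X=K$ is $\Pi^0_2$ in $X$. Hence

$$\{G\oplus X\mid X=K\text{ and }G\in[W_i^X]\}$$

is a $\Pi^0_2$ class. It meets $\mathcal E$, so it meets $\mathcal D$. Therefore $[V]$ meets $\mathcal D$. ∎

This answers the opening question.

**Theorem 18** *For every type $\mathbf I$, we have $\mathbf I[\mathcal D]=\mathbf I$ iff every recursive tree with a path has a path in $\mathcal D$. If this condition fails, then the $\{0,1\}$-valued class $\mathcal A(\mathcal D)$ belongs to all eight types over $\mathcal D$ and to none of the eight unrestricted types.*

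Proof. The condition says that $\mathrm{ALL}\preceq_1\mathcal D$. Apply Theorem 7, Proposition 17 and Corollary 13. ∎

A set $A$ is *high for isomorphism* if it computes an isomorphism between any two isomorphic computable structures. By [4], this holds iff $A$ computes a path of every recursive tree that has one. Kleene showed that his set $\mathcal O$ has the latter property, and that some recursive tree has paths but no hyperarithmetical path; see [19,20].

**Corollary 19**

*(a) $\mathcal A(\mathrm{HYP})\in\mathbf{AllTotSubEx}[\mathrm{HYP}]-\mathbf{InfPartSubBc}$.*

*(b) For every type $\mathbf I$, we have $\mathbf I[\mathrm{REC}^A]=\mathbf I$ iff $A$ is high for isomorphism. In particular, the countably many domains recursive in $\mathcal O$ suffice.*

Below this threshold, every Turing jump makes sublearning harder. Recall that $\{\emptyset^{(\alpha)}\}$ is a $\Pi^0_2$ class for each recursive ordinal $\alpha$, when $\emptyset^{(\alpha)}$ is represented by an $H$-set [20].

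**Corollary 20** *Let $\mathbf I$ be any type. If $\{B\}$ is a $\Pi^0_2$ class, then $\mathbf I[\mathrm{REC}^A]\subseteq\mathbf I[\mathrm{REC}^B]$ iff $B\le_T A$. Consequently, $\mathbf I[\mathrm{REC}^{\emptyset^{(\alpha)}}]$ decreases strictly as $\alpha$ runs through the recursive ordinals.*

Proof. By Theorem 7, the inclusion implies $\mathrm{REC}^B\preceq_1\mathrm{REC}^A$. So $\{B\}$ meets $\mathrm{REC}^A$. The converse is immediate. ∎

We turn to the other extreme. Call $B$ *harmless* for $\mathbf I$ if $\mathbf I[\mathrm{REC}^B]=\mathbf I[\mathrm{REC}]$.

A set $B$ is *low for isomorphism* if any two computable structures with a $B$-recursive isomorphism have a recursive one. By [9], this holds iff every recursive tree with a $B$-recursive path has a recursive path. A set is *$n$-generic* if, for each $\Sigma^0_n$ set of binary strings, it has a prefix that lies in that set or has no extension in it. Every 2-generic set is low for isomorphism, and no Martin-Löf random set is [8].

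**Theorem 21**

*(a) For a type of level 1, the harmless sets are exactly those low for isomorphism.*

*(b) For **InfTotSubBc**, every 3-generic set is harmless, and no nonrecursive $B\le_T K'$ is harmless.*

*(c) For a type of level 3, only the recursive sets are harmless.*

Proof. By Theorem 7, $B$ is harmless at level $k$ iff $\mathrm{REC}^B\preceq_k\mathrm{REC}$. Part (a) is now the result of [9].

(b) The first assertion adapts the forcing argument of [8]. Let $B$ be 3-generic, $V$ a $\Sigma^0_2$ tree, and $\Gamma$ a Turing functional with $\Gamma^B\in[V]$. For a binary string $\beta$, let $\Gamma^\beta$ be the initial part of the output computed from $\beta$ within $|\beta|$ steps. The set

$$\{\beta\mid\Gamma^\beta\notin V,\ \text{or no }\gamma\sqsupseteq\beta\text{ has }|\Gamma^\gamma|>|\Gamma^\beta|\}$$

is $\Pi^0_2$ and contains no prefix of $B$. So some prefix of $B$ has no extension in it. Starting from that prefix, repeatedly search for an extension that lengthens the output. The outputs form a recursive path of $V$.

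Now let $B\le_T K'$. Then $B$ is the pointwise limit of a uniformly $K$-recursive sequence $B_s$. The tree

$$V=\{\nu\mid(\exists s\ge|\nu|)\ \nu\sqsubset B_s\}$$

is $\Sigma^0_2$ and has $B$ as a path. Any path agrees at each argument with infinitely many $B_s$, and therefore equals $B$. If $B$ is nonrecursive, then $V$ witnesses $\mathrm{REC}^B\not\preceq_2\mathrm{REC}$.

(c) A function $G$ is nonrecursive iff for every $i$ there is an $x$ at which $\varphi_i$ diverges or differs from $G$. So the nonrecursive functions form a class that is $\Pi^0_2$ in $K$. It meets $\mathrm{REC}^B$ for every nonrecursive $B$, and it misses $\mathrm{REC}$. ∎

There are 2-generic sets below $K'$, and generic sets are nonrecursive. Hence $\preceq_1$, $\preceq_2$ and $\preceq_3$ are pairwise distinct, and all three levels in Theorem 7 are needed.

## 6 Sublearnability Versus Learnability

Let $\mathcal C_i=\{\varphi_j\mid j\in W_i\}\cap\mathcal R$. The set $\{i\mid\mathcal C_i\in\mathbf{Ex}\}$ is arithmetical, because ordinary **Ex**-learning may be restricted to one canonical text for each function. No such reduction is possible for sublearning.

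**Theorem 22** *For every type $\mathbf I$, the set $\{i\mid\mathcal C_i\in\mathbf I\}$ is $\Pi^1_1$-complete.*

Proof. The definition consists of a number quantifier for the machine, a universal quantifier over texts, and an arithmetical condition. Thus the set is $\Pi^1_1$.

For hardness, fix a uniformly recursive sequence of nonempty trees $T_n$ such that $\{n\mid[T_n]=\emptyset\}$ is $\Pi^1_1$-complete [19]. Given $n$, a string $\rho_0$ and a program $j$, run the decision procedure for $S_e$ from Proposition 12 with $T=T_n$ and $r=\varphi_j$. On argument $x$, however, first wait until $\varphi_j(\rho)$ has converged to a proper extension of $\rho$ for all $\rho$ with code at most $x$. The recursion theorem with parameters gives a fixed point $e(n,\rho_0,j)$ effectively. Choose $i(n)$ effectively so that $W_{i(n)}$ consists of these programs, for all $\rho_0$ and $j$.

Such a program is total iff $\varphi_j$ is total and properly extends every string. In that case it computes $\chi_S$ for a signed tree $S$ that has a path iff $T_n$ does.

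If $[T_n]=\emptyset$, then $\mathcal C_{i(n)}\subseteq\mathcal A(\mathrm{ALL})$, and so $\mathcal C_{i(n)}\in\mathbf{AllTotSubEx}$ by Proposition 11. If $[T_n]\ne\emptyset$, then for each machine the choice of $\rho_0$ and $r$ in Proposition 12 yields a member of $\mathcal C_{i(n)}$ on which that machine fails. Hence $\mathcal C_{i(n)}\notin\mathbf{InfPartSubBc}$. The map $n\mapsto i(n)$ is therefore a reduction for all eight types. ∎

In [16], **AllPartSubEx** and **AllTotSubEx** are characterized by weak measurability and weak enumerability. Both notions contain a condition on all partial functions with an extension in the class. By Theorem 22, neither characterization can be replaced by an arithmetical condition, or even a $\Sigma^1_1$ condition, on an index of the class.
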